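\documentclass[aps,pra,amsmath,amssymb,reprint,10pt]{revtex4-2}
\usepackage{amsthm,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{An elementary proof that Haar-random measurements on large purifications of nearly maximally mixed states yield approximate state designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilming and Roth showed that if a small subsystem of a large pure quantum system is nearly maximally mixed, then measuring its complement in a Haar-random basis produces an approximate quantum state $k$-design with high probability.
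We give a short, elementary proof of their theorem with all of its constants.
We couple the randomly rotated state to a nearby uniformly random state, whose post-measurement states are independent. Two convexity arguments then replace the gradient estimates and the concentration of measure on the unitary group.
The proof also improves the bounds.
If the subsystem has dimension $d$ and is within trace distance $\delta$ of maximally mixed, a complement of dimension at least $24\binom{d+k-1}{k}\epsilon'^{-2}\log(4/\Delta)$ gives a design error of at most $\epsilon'+2\sqrt{kd}\,\delta$ with probability at least $1-\Delta$, for any $\epsilon',\Delta\in(0,1)$.
\end{abstract}

\maketitle

A small part $A$ of a closed quantum system has thermalized to infinite temperature when its reduced state $\rho$ is nearly maximally mixed,
\begin{align}\label{eq:thermal}
D(\rho,\id/d)\leq\delta .
\end{align}
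Here $d=\dim\cH_A$ and $D(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$.
A finer description of $A$ comes from measuring the complement $\bar A$, of dimension $M$, and recording the result.
Given an orthonormal basis $\{\ket z\}_{z=1}^M$ of $\cH_{\bar A}$, expand the global pure state as
\begin{align}\label{eq:expansion}
\ket\Psi=\sum_z\sqrt{p_z}\,\ket{\psi_z}\otimes\ket z
\end{align}
with unit vectors $\ket{\psi_z}$, chosen arbitrarily if $p_z=0$.
Outcome $z$ has probability $p_z$ and leaves $A$ in the state $\ket{\psi_z}$.
References~\cite{Choi,Cotler,Ho} discovered that in chaotic systems at infinite temperature this \emph{post-measurement ensemble} can mimic the uniform distribution $\mu$ on the unit sphere of $\cH_A$.

The comparison is made through the \emph{moment operators}
\begin{align}
\cM^{(k)}_\Psi&:=\sum_z p_z\proj{\psi_z}^{\otimes k},\\
\cM^{(k)}_\Haar&:=\E_{\psi\sim\mu}\proj{\psi}^{\otimes k}=P_{\mathrm{sym}}/d_k ,\label{eq:haar}
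\end{align}
where $P_{\mathrm{sym}}$ projects onto the symmetric subspace of $\cH_A^{\otimes k}$, which has dimension $d_k=\binom{d+k-1}{k}\leq d^k$ \cite{Harrow}.
The ensemble is an \emph{$\epsilon$-approximate quantum state $k$-design} if $D(\cM^{(k)}_\Psi,\cM^{(k)}_\Haar)\leq\epsilon$.
Wilming and Roth found that, for large $M$ and most bases, Eq.~\eqref{eq:thermal} is the only property of $\ket\Psi$ needed to obtain such a design.

\begin{theorem}[Wilming and Roth \cite{WR}]\label{thm:WR}
Fix $k\in\mathbb N$ and $\epsilon',\delta,\Delta\in(0,1)$ with $\delta<1/(2d)$.
Let $\ket\Psi\in\cH_A\otimes\cH_{\bar A}$ be a unit vector whose reduced state obeys \eqref{eq:thermal}, and let
\begin{align}\label{eq:WRcondition}
M>\frac{4(2k-1)^2d^{2k-1}}{\epsilon'^2}\log\frac{2d^{2k}}{\Delta}.
\end{align}
For a Haar-random basis of $\cH_{\bar A}$, the bound
\begin{align}\label{eq:WRerror}
D\big(\cM^{(k)}_\Psi,\cM^{(k)}_\Haar\big)\leq\epsilon'+2k\sqrt{d\delta}+d\delta
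\end{align}
then holds with probability at least $1-\Delta$.
\end{theorem}

The purpose of this work is to prove Theorem~\ref{thm:WR} by elementary means.
With no extra effort, the argument gives the following bound, from which Theorem~\ref{thm:WR} follows in a few lines. Logarithms are natural.

\begin{theorem}\label{thm:main}
Fix $k\in\mathbb N$, $\epsilon',\Delta\in(0,1)$ and $\delta\geq0$.
Let $\ket\Psi\in\cH_A\otimes\cH_{\bar A}$ be a unit vector whose reduced state obeys \eqref{eq:thermal}, and let
\begin{align}\label{eq:condition}
M\geq\frac{24\,d_k}{\epsilon'^2}\log\frac4\Delta .
\end{align}
For a Haar-random basis of $\cH_{\bar A}$, the bound
\begin{align}\label{eq:error}
D\big(\cM^{(k)}_\Psi,\cM^{(k)}_\Haar\big)\leq\epsilon'+2\sqrt{kd}\,\delta
\end{align}
then holds with probability at least $1-\Delta$.
\end{theorem}

The thermalization error now enters linearly, and the factor $(2k-1)^2d^{2k-1}$ is replaced by a multiple of $d_k$.
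At fixed $\epsilon'$ and $\Delta$, this dependence of $M$ on $d$ and $k$ is optimal.
Indeed, $\cM^{(k)}_\Psi$ has rank at most $M$, so by \eqref{eq:haar} its trace distance from $\cM^{(k)}_\Haar$ is at least $1-M/d_k$ in every basis.

\emph{The original proof and related results.}
The proof in Ref.~\cite{WR} first reduces to $\rho=\id/d$ by estimating the changes of $p_z$ and of $\ket{\psi_z}$ separately.
It then computes the mean of the moment operator by embedding $\mathrm{SU}(d)$ in $\mathrm{SU}(M)$ and expands the operator in a basis with $d^{2k}$ elements.
Finally, it bounds the gradient of each coefficient on $\mathrm{SU}(M)$ and invokes the L\'evy--Gromov concentration theorem for that group.
We need none of these steps.
Besides linear algebra, Eq.~\eqref{eq:haar} and the invariance of the Haar and Gaussian measures, we use only the inequalities of Jensen and Markov.

The new route also avoids a small problem in Appendix~D of Ref.~\cite{WR}.
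There, a Hilbert--Schmidt norm above $\eta/d^{k/2}$ is taken to force one of the $d^{2k}$ coefficients above $\eta/d^{k}$, whereas counting gives only $\eta/d^{3k/2}$.
Using the latter would cost a factor $d^k$ in \eqref{eq:WRcondition}.
Our proof confirms that the theorem holds as it was stated.

Several other results are close to Theorem~\ref{thm:WR}.
Goldstein \emph{et al.}\ \cite[Theorem~2]{GLMTZ} treat a Haar-random basis and an arbitrary $\rho$, for which $\mu$ is replaced by the GAP, or Scrooge, measure.
They control one bounded test function at a time, with a failure probability of order $1/M$ rather than one exponentially small in $M$.
Mok \emph{et al.}\ \cite{Mok} obtain Scrooge designs from bases generated by approximate unitary $2k$-designs, building on a low-purity approximation of the Scrooge moments.
For a fixed basis and a uniformly random \emph{state}, the design property was proved by Cotler \emph{et al.}\ \cite[Theorem~1]{Cotler} using concentration of measure on the sphere. States drawn from designs are treated in Refs.~\cite{Cotler,Ghosh,Mok}.
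Our Lemma~\ref{lem:random} is a version of the theorem of Cotler \emph{et al.}, and we prove it from scratch.

\emph{The idea.}
The post-measurement states of a fixed $\ket\Psi$ in a random basis are dependent, because they have to average to $\rho$.
Those of a uniformly random state $\ket\Phi$ are independent.
Yet the two situations differ only in the reduced state on $A$: if we replace the reduced state $\sigma$ of $\ket\Phi$ by $\rho$, we obtain exactly a random rotation of $\ket\Psi$ on $\bar A$.
This replacement hardly moves the vector, since $\rho$ and $\sigma$ are both close to $\id/d$.
For $\rho$ this is the hypothesis, and for $\sigma$ it is the design property of $\ket\Phi$ at $k=1$.
One continuity bound and one tail bound for independent summands therefore suffice.

The near-Gaussianity of the entries of a large Haar unitary has been used before to study post-measurement ensembles asymptotically \cite{GLTZ,MT}.
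Our contribution is to turn this comparison into a short proof at finite $M$, by combining an exact coupling with a dimension-free continuity bound.
We now state the two bounds, whose complete proofs are in the appendices, and then construct the coupling.

\emph{Nearby states.}
From here on the basis $\{\ket z\}$ is fixed, and all moment operators refer to it.

\begin{lemma}[Continuity]\label{lem:continuity}
For all unit vectors $\ket\Psi,\ket\Phi\in\cH_A\otimes\cH_{\bar A}$ and all $k\in\mathbb N$,
\begin{align}
D\big(\cM^{(k)}_\Psi,\cM^{(k)}_\Phi\big)\leq\sqrt k\,\norm{\ket\Psi-\ket\Phi}.
\end{align}
\end{lemma}

The proof compares purifications of the two moment operators and reduces to $1-c^k\leq k(1-c)$ for $0\leq c\leq1$.
It never divides by an outcome probability.

\emph{Uniformly random states.}
For a uniformly random state, the moment operator is a weighted sum of independent terms. It obeys a tail bound in the Hilbert--Schmidt norm $\norm{\cdot}_2$ that involves neither $d$ nor $k$.

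\begin{lemma}[Random states]\label{lem:random}
Let $\ket\Phi$ be uniformly distributed on the unit sphere of $\cH_A\otimes\cH_{\bar A}$.
For all $k\in\mathbb N$ and $0<t\leq1$,
\begin{align}
\Prob\Big[\norm{\cM^{(k)}_\Phi-\cM^{(k)}_\Haar}_2\geq t\Big]\leq2e^{-Mt^2/6}.
\end{align}
\end{lemma}

The proof is the usual Chernoff argument, with the hyperbolic cosine of the norm in place of the exponential. This device is taken from the work of Pinelis and Sakhanenko on vector-valued sums \cite{PS,Pinelis}.

\emph{From random states to random bases.}
Measuring $\ket\Psi$ in the basis $\{U^\dagger\ket z\}$ gives the same ensemble as measuring $(\id\otimes U)\ket\Psi$ in the basis $\{\ket z\}$.
We thus need to sample the latter vector for Haar-random $U$.
To do so we use the classical fact that the polar decomposition of a Gaussian matrix yields a uniformly random isometry (see, e.g., Ref.~\cite{Eaton}). We include the argument.

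Assume $M\geq d$ and put $\ket\Omega=\sum_{i=1}^d\ket i\otimes\ket i\in\cH_A\otimes\mathbb C^d$.
Let $\ket\Phi$ be uniformly random, with reduced state $\sigma$ on $A$.
As purifications of $\rho$ and $\sigma$, our two vectors have the form
\begin{align}
\ket\Psi=(\sqrt\rho\otimes W)\ket\Omega,\qquad
\ket\Phi=(\sqrt\sigma\otimes V)\ket\Omega
\end{align}
with isometries $W,V:\mathbb C^d\to\cH_{\bar A}$.
Almost surely $\sigma$ is invertible, and then $\ket\Phi$ determines $V$.
The unit vector
\begin{align}\label{eq:coupling}
\ket{\Psi'}:=(\sqrt\rho\otimes V)\ket\Omega
\end{align}
has the following two properties.

(i) \emph{It is distributed as $(\id\otimes U)\ket\Psi$ with $U$ Haar-random.}
Take $U$ independent of $\ket\Phi$.
Since $\ket\Phi$ and $(\id\otimes U)\ket\Phi$ have the same distribution, so do $V$ and $UV$.
Conditionally on $V$, choose a unitary $U_0$ with $V=U_0W$.
Then $UU_0$ is Haar-random, so $UV=UU_0W$ is distributed as $UW$.
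Hence $V$ is distributed as $UW$, which is the claim.

(ii) \emph{It satisfies}
\begin{align}\label{eq:distance}
\norm{\ket{\Psi'}-\ket\Phi}\leq\sqrt d\,\big(2\delta+\norm{\sigma-\id/d}_2\big).
\end{align}
Since $V$ is an isometry, the left side equals $\norm{\sqrt\rho-\sqrt\sigma}_2$.
For any density matrix $\tau$, applying $|\sqrt q-1/\sqrt d|\leq\sqrt d\,|q-1/d|$ to its eigenvalues $q$ gives
\begin{align}
\norm{\sqrt\tau-\id/\sqrt d}_2\leq\sqrt d\,\norm{\tau-\id/d}_2 .
\end{align}
Use this for $\tau=\rho$ and $\tau=\sigma$.
The triangle inequality and $\norm{\rho-\id/d}_2\leq\norm{\rho-\id/d}_1\leq2\delta$ then give \eqref{eq:distance}.

\emph{Proof of Theorem~\ref{thm:main}.}
For $d=1$ all moment operators equal $1$, so let $d\geq2$. Then
\begin{align}\label{eq:dk}
d_k=d\prod_{j=2}^k\frac{d+j-1}{j}\geq d\prod_{j=2}^k\frac{j+1}{j}=\frac{d(k+1)}2 .
\end{align}
In particular, \eqref{eq:condition} implies $M\geq d$. By (i), it suffices to prove the claimed bound for $\ket{\Psi'}$ in the fixed basis.

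Set $t=\epsilon'/(2\sqrt{d_k})$ and apply Lemma~\ref{lem:random} at the orders $k$ and $1$, noting that $\cM^{(1)}_\Phi=\sigma$.
Except with probability at most $4e^{-Mt^2/6}\leq\Delta$, we have both
\begin{align}
\norm{\cM^{(k)}_\Phi-\cM^{(k)}_\Haar}_2\leq t,\qquad\norm{\sigma-\id/d}_2\leq t .
\end{align}
The first difference is supported on the symmetric subspace, so its trace norm is at most $\sqrt{d_k}\,t$.
The triangle inequality, Lemma~\ref{lem:continuity} and (ii) now give
\begin{align}
D\big(\cM^{(k)}_{\Psi'},\cM^{(k)}_\Haar\big)
&\leq\sqrt{kd}\,(2\delta+t)+\tfrac12\sqrt{d_k}\,t\notag\\
&\leq2\sqrt{kd}\,\delta+\big(\sqrt2+\tfrac12\big)\sqrt{d_k}\,t\notag\\
&\leq2\sqrt{kd}\,\delta+\epsilon',
\end{align}
where the second line uses $kd\leq2d_k$ from \eqref{eq:dk}.\qed

\emph{Proof of Theorem~\ref{thm:WR}.}
The case $d=1$ is again trivial.
For $k=1$ the moment operator is $\rho$ in every basis, so the error is at most $\delta$.
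For $d,k\geq2$ we have
\begin{align}
24\,d_k\leq36\,d^k\leq4(2k-1)^2d^{2k-1}
\end{align}
and $4\leq2d^{2k}$, so \eqref{eq:WRcondition} implies \eqref{eq:condition}.
Since $\delta<1$, we also have $2\sqrt{kd}\,\delta\leq2k\sqrt{d\delta}$, so \eqref{eq:error} implies \eqref{eq:WRerror}.\qed

\emph{Conclusions.}
A large purification of a nearly maximally mixed state, once rotated by a Haar-random unitary on the purifying system, can be coupled to lie close to a uniformly random state with high probability.
It inherits the design property from that state, because moment operators are $\sqrt k$-Lipschitz.
This proves the theorem of Wilming and Roth, and it lowers the required dimension to the optimal order $d_k$ at fixed accuracy and confidence.
The coupling relies on full Haar invariance, so it says nothing about product bases or bases drawn from unitary designs.
It is natural to ask whether an equally short argument gives exponential tail bounds at finite temperature, in the setting of Refs.~\cite{GLMTZ,Mok}.

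\begin{thebibliography}{99}
\bibitem{Choi} J.~Choi \emph{et al.}, arXiv:2103.03535 (2021).
\bibitem{Cotler} J.~S. Cotler, D.~K. Mark, H.-Y. Huang, F.~Hern\'andez, J.~Choi, A.~L. Shaw, M.~Endres, and S.~Choi, \emph{Emergent quantum state designs from individual many-body wave functions}, PRX Quantum \textbf{4}, 010311 (2023), arXiv:2103.03536.
\bibitem{Ho} W.~W. Ho and S.~Choi, \emph{Exact emergent quantum state designs from quantum chaotic dynamics}, arXiv:2109.07491 (2021).
\bibitem{Harrow} A.~W. Harrow, \emph{The church of the symmetric subspace}, arXiv:1308.6595 (2013).
\bibitem{WR} H.~Wilming and I.~Roth, \emph{High-temperature thermalization implies the emergence of quantum state designs}, arXiv:2202.01669 (2022).
\bibitem{GLMTZ} S.~Goldstein, J.~L. Lebowitz, C.~Mastrodonato, R.~Tumulka, and N.~Zangh\`i, \emph{Universal probability distribution for the wave function of a quantum system entangled with its environment}, Commun. Math. Phys. \textbf{342}, 965 (2016), arXiv:1104.5482.
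\bibitem{Mok} W.-K. Mok, T.~Haug, W.~W. Ho, and J.~Preskill, \emph{Nature is stingy: Universality of Scrooge ensembles in quantum many-body systems}, arXiv:2601.00266 (2026).
\bibitem{Ghosh} S.~Ghosh, A.~Mirani, Y.~Quek, and M.~Xu, \emph{Deep thermalization with and without quantum chaos}, arXiv:2511.08543 (2025).
\bibitem{GLTZ} S.~Goldstein, J.~L. Lebowitz, R.~Tumulka, and N.~Zangh\`i, \emph{On the distribution of the wave function for systems in thermal equilibrium}, J. Stat. Phys. \textbf{125}, 1193 (2006), arXiv:quant-ph/0309021.
\bibitem{MT} C.~Mastrodonato and R.~Tumulka, \emph{Elementary proof for asymptotics of large Haar-distributed unitary matrices}, arXiv:0705.3146 (2007).
\bibitem{PS} I.~F. Pinelis and A.~I. Sakhanenko, \emph{Remarks on inequalities for large deviation probabilities}, Theory Probab. Appl. \textbf{30}, 143 (1986).
\bibitem{Pinelis} I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22}, 1679 (1994).
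\bibitem{Eaton} M.~L. Eaton, \emph{Group Invariance Applications in Statistics} (Institute of Mathematical Statistics, 1989).
\end{thebibliography}

\clearpage
\appendix
\onecolumngrid

\section{An auxiliary lemma}

The following vector form of Hoeffding's lemma is a variant of the estimates in Refs.~\cite{PS,Pinelis}.

\begin{lemma}[Hyperbolic cosine]\label{lem:cosh}
Let $X_1,\dots,X_M$ be independent random Hermitian matrices with $\E X_z=0$ and $\norm{X_z}_2\leq1$, and let $b_1,\dots,b_M\geq0$ be constants. Then
\begin{align}
\E\cosh\Big\lVert\sum_z b_zX_z\Big\rVert_2\leq\prod_z\cosh b_z .
\end{align}
\end{lemma}

\begin{proof}
Fix a Hermitian matrix $S$ and a number $b\geq0$.
Put $a=\norm S_2$ and $u=\Tr[SX_z]/a\in[-1,1]$, with $u=0$ if $a=0$. Then
\begin{align}
\norm{S+bX_z}_2^2\leq a^2+2abu+b^2=\frac{1+u}2(a+b)^2+\frac{1-u}2(a-b)^2 .
\end{align}
The function $\cosh\sqrt x=\sum_{n\geq0}x^n/(2n)!$ is increasing and convex for $x\geq0$. Applying it and using $\E u=0$ gives
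\begin{align}
\E\cosh\norm{S+bX_z}_2\leq\tfrac12\cosh(a+b)+\tfrac12\cosh(a-b)=\cosh\norm S_2\,\cosh b .
\end{align}
The lemma follows by induction on $z$, conditioning on $S=\sum_{y<z}b_yX_y$ and taking $b=b_z$.
\end{proof}

\section{Proof of Lemma~\ref{lem:continuity}}

Expand $\ket\Psi$ as in \eqref{eq:expansion}, and likewise $\ket\Phi=\sum_z\sqrt{r_z}\,\ket{\phi_z}\otimes\ket z$.
Put $c_z=|\langle\psi_z|\phi_z\rangle|$ and choose phases with $e^{i\theta_z}\langle\psi_z|\phi_z\rangle^k=c_z^k$.
The unit vectors
\begin{align}
\ket\alpha=\sum_z\sqrt{p_z}\,\ket{\psi_z}^{\otimes k}\otimes\ket z,\qquad
\ket\beta=\sum_z e^{i\theta_z}\sqrt{r_z}\,\ket{\phi_z}^{\otimes k}\otimes\ket z
\end{align}
purify $\cM^{(k)}_\Psi$ and $\cM^{(k)}_\Phi$.
A partial trace does not increase the trace distance, so
\begin{align}
D\big(\cM^{(k)}_\Psi,\cM^{(k)}_\Phi\big)^2\leq1-|\langle\alpha|\beta\rangle|^2\leq\norm{\ket\alpha-\ket\beta}^2 .
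\end{align}
Using first $1-c_z^k\leq k(1-c_z)$ and then $c_z\geq\mathrm{Re}\langle\psi_z|\phi_z\rangle$, we find
\begin{align}
\norm{\ket\alpha-\ket\beta}^2
&=\sum_z\Big[(\sqrt{p_z}-\sqrt{r_z})^2+2\sqrt{p_zr_z}\,(1-c_z^k)\Big]\notag\\
&\leq k\sum_z\big[p_z+r_z-2\sqrt{p_zr_z}\,c_z\big]
\leq k\,\norm{\ket\Psi-\ket\Phi}^2 .
\end{align}
This proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:random}}

Let $\ket G=\sum_z\ket{g_z}\otimes\ket z$ have independent, circularly symmetric complex Gaussian entries of variance $1/d$.
Write $\ket{g_z}=\sqrt{w_z}\,\ket{\phi_z}$ with unit vectors $\ket{\phi_z}$, and put $T=\sum_zw_z$, so that $\E T=M$.
The direction of an isotropic Gaussian vector is uniformly distributed and independent of its length.
Applied to $\ket G$, this lets us take $\ket\Phi=\ket G/\sqrt T$, with $T$ independent of $\ket\Phi$.
Applied to each $\ket{g_z}$, it shows that the $\ket{\phi_z}$ are independent samples from $\mu$, also independent of all the weights $w_z$.

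Put $Y=\cM^{(k)}_\Phi-\cM^{(k)}_\Haar$. The outcome probabilities of $\ket\Phi$ are $w_z/T$, so
\begin{align}
TY=\sum_zw_zX_z,\qquad X_z:=\proj{\phi_z}^{\otimes k}-\cM^{(k)}_\Haar .
\end{align}
By \eqref{eq:haar}, $\E X_z=0$ and $\norm{X_z}_2^2=1-1/d_k\leq1$.
For $0<s<1$ we therefore have
\begin{align}
\E\cosh\big(sM\norm Y_2\big)
\leq\E\cosh\big(sT\norm Y_2\big)
\leq\prod_z\E\cosh(sw_z)
\leq(1-s^2)^{-M}.
\end{align}
The first step is Jensen's inequality for $T$, which is independent of $Y$.
The second is Lemma~\ref{lem:cosh} with $b_z=sw_z$, applied conditionally on the weights, followed by their independence.
For the third, note that $w_z$ is the average of $d$ exponential random variables of mean one. Convexity of $\cosh$ thus gives
\begin{align}
\E\cosh(sw_z)\leq\int_0^\infty e^{-x}\cosh(sx)\,\mathrm dx=\frac1{1-s^2}.
\end{align}

Finally choose $s=t/2$. Since $t\leq1$, we have $(1-s^2)^{-1}=1+t^2/(4-t^2)\leq e^{t^2/3}$.
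Markov's inequality and $\cosh x\geq e^x/2$ yield
\begin{align}
\Prob\big[\norm Y_2\geq t\big]\leq\frac{(1-s^2)^{-M}}{\cosh(sMt)}\leq2e^{Mt^2/3-Mt^2/2}=2e^{-Mt^2/6},
\end{align}
as claimed.\qed

\end{document}
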